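\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Tr}{Tr}
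\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Singular Perturbation with Hyperbolic Fast Dynamics:\\ Control of the Slow Volatility Can Break the Averaging Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-scale stochastic control problems in which a reflected slow diffusion drives a volume-preserving fast flow that is neither controlled nor forced by noise. If the frozen flows are ergodic and the slow noise is nondegenerate and uncontrolled, then for most initial fast states no control of the drift can bias the fast time averages. We show that control of the volatility can, however narrow its range and although the noise is never switched off.

For every one-parameter family of flows with a dominant one-dimensional expanding direction and a transversality property, we construct a smooth cost whose value functions stay strictly below the averaged value, uniformly in the initial fast state.

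For algebraic Anosov flows with one unstable direction, conjugated and rescaled by the slow variable, we find the exact limit. Here the data are additively separated, and the slow noise is independent of the fast state and always excites the unstable direction. The value functions converge uniformly to the solution of a possibly degenerate Neumann problem. Its Hamiltonian comes from a cell problem along the weak unstable leaves, and we give a formula for its difference from the averaged Hamiltonian.
\end{abstract}

\noindent\textbf{Keywords:} Multiscale Stochastic Optimal Control, Averaging Principle, Fully Nonlinear Equations, Viscosity Solutions, Anosov Flows, Neumann Boundary Condition.

\section{Introduction}

The basic problem of multiscale stochastic optimal control is to replace a system with slow and fast variables by an effective system for the slow variables alone. Kushner \cite{Ku} approached it by weak convergence. Alvarez and Bardi \cite{AB1,AB2} approached it through the Hamilton--Jacobi--Bellman (HJB) equation. When the fast variable is not controlled, both methods rest on unique ergodicity of the frozen fast dynamics. The effective Hamiltonian is then the average of the original one against the invariant measure; see also \cite{BCM}.

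Unique ergodicity is usually obtained from ellipticity or from contraction. This remains so in recent work on reflected systems by Chen and Wu \cite{CW} and on degenerate fast noise by Kassing and Miwa \cite{KM}. Without it, the theory of Artstein and Vigodner \cite{AV} shows that limits of the fast motion are described by invariant measures, but it does not say which ones occur.

For systems without control, much less is needed. Anosov \cite{An1} proved that averaging holds for most initial data if the fast flow preserves a smooth measure and is ergodic for it. Kifer \cite{Ki2} studied the fully coupled hyperbolic case. A volume-preserving Anosov flow has many invariant measures, but small noise selects the volume \cite{Ki1}. One might therefore expect that noise in the slow variable keeps the averaged control problem correct.

Our starting point is the paper of Calixto, da Costa and Valle \cite{CCV}. They prove convergence to the averaged problem for a reflected slow variable, with data split into a slow--fast part and a slow--control part, and they emphasize control in the diffusion coefficient. Their fast noise is assumed uniformly elliptic. Their hypothesis VI also makes the fast dynamics preserve volume, because it asks a function with zero integral to be nonpositive. Their two examples, one semilinear and one fully nonlinear, preserve volume but have fast noise of rank one. This raises the question of whether an ergodic invariant volume can replace ellipticity, and whether the semilinear and fully nonlinear problems then behave alike.

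They do not. We prove three results.
\begin{itemize}
\item If the slow noise is nondegenerate and uncontrolled, and the volume is ergodic, no control can bias the fast time averages for most initial data (Proposition \ref{prop:drift}). This is a short consequence of Anosov's argument and Girsanov's theorem.
\item Let a scalar slow variable have a volatility controlled in any nontrivial compact interval of $(0,\infty)$. Then averaging fails, for a suitable smooth cost, for every family of volume-preserving flows with a dominant expanding line and a transversality property (Theorem \ref{thm:failure}). This includes the weak magnetic flows of every closed oriented surface of negative curvature.
\item For a class of algebraic Anosov flows, and slow noise that always excites the unstable direction, the value functions converge uniformly to the solution of a new effective equation (Theorem \ref{thm:convergence}). Wherever the Hamiltonian is not locally affine in the relevant Hessian direction, the effective and averaged Hamiltonians agree only if the fast part of the data is cohomologous to a constant (Proposition \ref{prop:hamiltonian}).
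\end{itemize}
For non-algebraic flows we do not prove that the value functions converge.

The mechanism is the following. In one unit of fast time the slow noise perturbs the fast flow by about $\sqrt\epsilon$. Expansion makes this perturbation macroscopic after a fast time of order $|\log\epsilon|$. The controller can forecast the orbit that far, use high volatility when the forecast is bad, and use low volatility when it is good. The resulting bias does not vanish with $\epsilon$.

Steering a chaotic system by small changes of a parameter is an idea of Ott, Grebogi and Yorke \cite{OGY}. In our setting the controller cannot choose the sign of these changes and cannot stop them. The effect is related to the singular transition probabilities that Fabes and Kenig \cite{FK} found for nondivergence equations. Our cell problem is a controlled analogue of Garnett's leafwise diffusions \cite{Ga}. We solve it with the normalization argument of Arisawa and Lions \cite{AL}, and we pass to the limit with Evans's perturbed test functions \cite{Ev}.

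The article is organized as follows.

Section~\S\ref{sec:multiscale} formulates the multiscale problem and treats control of the drift.

Section~\S\ref{sec:effective} solves the cell problem for algebraic flows and compares the effective Hamiltonian with the averaged one. Section~\S\ref{sec:convergence} proves convergence.

Section~\S\ref{sec:failure}, which is independent of the previous two sections, proves the failure of averaging without algebraic structure.

Section~\S\ref{sec:examples} contains a semilinear and a fully nonlinear example. Appendix~\ref{sec:appendix} proves an estimate on nearby orbits.

\section{Multiscale Stochastic Optimal Control}
\label{sec:multiscale}

Let $W$ be a $d_W$-dimensional Brownian motion with its augmented filtration. As in \cite{CCV}, the slow variable is confined to a compact set $\X=\{\phi\leqslant0\}\subset\R^{d_X}$. Here $\phi\in C^2_b$, the interior of $\X$ is $\{\phi<0\}$, and $|D\phi|=1$ on $\partial\X$. The fast variable lives on a closed connected manifold $\Y$ with a smooth positive probability measure $m$. Controls are progressively measurable processes with values in a compact metric space $\U$.

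For $0<\epsilon<1$ consider
\begin{equation}\label{eq:system}
\begin{aligned}
dX_t&=\big[\mu_\SF(X_t,Y_t)+\mu_\SC(X_t,u_t)\big]dt+\sigma(X_t,u_t)\,dW_t-D\phi(X_t)\,dl_t,\\
dY_t&=\epsilon^{-1}g(X_t,Y_t)\,dt,
\end{aligned}
\end{equation}
with $(X_0,Y_0)=(x,y)$. The process $l$ is continuous and nondecreasing, starts at $0$, and grows only when $X\in\partial\X$. Given $\beta>0$, the multiscale optimal value function is
\[
v^\epsilon(x,y):=\inf_u\E\int_0^\infty e^{-\beta t}\Big(\big[L_\SF(X_t,Y_t)+L_\SC(X_t,u_t)\big]dt+h(X_t)\,dl_t\Big).
\]
We assume throughout:
\begin{itemize}
\item[I] The functions $\mu_\SF$ and $L_\SF$ are $C^3$ near $\X\times\Y$. The functions $\mu_\SC$, $\sigma$ and $L_\SC$ are continuous, and Lipschitz in $x$ uniformly in $u$. The function $h$ is continuous.
\item[II] The field $g$ is smooth near $\X\times\Y$. For each $x$, the flow $\varphi^x_t$ of $g(x,\cdot)$ preserves $m$.
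\end{itemize}
Set
\begin{align*}
\ell_{x,p}(y)&:=\langle\mu_\SF(x,y),p\rangle+L_\SF(x,y),\\
\cH_0(x,p,M)&:=\min_{u\in\U}\Big\{\langle\mu_\SC(x,u),p\rangle+\tfrac12\Tr\big(\sigma\sigma^\top(x,u)M\big)+L_\SC(x,u)\Big\}.
\end{align*}

We use the following standard facts; see \cite{LS,FS} and \cite[Section 2]{CCV}. System \eqref{eq:system} has a unique strong solution. The function $v^\epsilon$ is continuous, satisfies the dynamic programming principle, and is a viscosity solution of
\begin{equation}\label{eq:hjb}
\beta v^\epsilon-\epsilon^{-1}g\cdot D_yv^\epsilon-\ell_{x,D_xv^\epsilon}(y)-\cH_0(x,D_xv^\epsilon,D^2_xv^\epsilon)=0,
\end{equation}
with $\langle D_xv^\epsilon,D\phi\rangle=h$ on $\partial\X\times\Y$. Boundary conditions are always understood in the viscosity sense. It\^o's formula for $e^{-\beta t}\phi(X_t)$ bounds $\E\int_0^\infty e^{-\beta t}dl_t$ independently of $\epsilon$ and $u$. Hence the functions $v^\epsilon$ are equibounded.

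The limit problems have the form
\begin{equation}\label{eq:limit}
\beta v-\cH(x,Dv,D^2v)=0\ \text{ in }\X,\qquad\langle Dv,D\phi\rangle=h\ \text{ on }\partial\X .
\end{equation}
Suppose that, for all values of the arguments,
\begin{equation}\label{eq:structure}
\begin{aligned}
\cH(x,p,M)-\cH(x',p',M')\leqslant{}&\tfrac12\max_{u}\Tr\big(\sigma\sigma^\top(x,u)M-\sigma\sigma^\top(x',u)M'\big)\\
&+C\big(|x-x'|(1+|p'|)+|p-p'|\big).
\end{aligned}
\end{equation}
Then, by \cite[Example 3.6 and Theorem 7.5]{CIL}, every upper semicontinuous subsolution of \eqref{eq:limit} lies below every lower semicontinuous supersolution, and there is a unique solution.

\subsection{The Averaged Problem and Control of the Drift}

The averaged Hamiltonian is
\[
\cH_\av(x,p,M):=\int_\Y\ell_{x,p}\,dm+\cH_0(x,p,M).
\]
It satisfies \eqref{eq:structure}. We write $v_\av$ for the corresponding solution of \eqref{eq:limit}. This is the limit that the formula of \cite{CCV} would predict.

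\begin{proposition}[Drift control does not bias the fast variable]\label{prop:drift}
Assume that $\sigma=\sigma(x)$ is an invertible square matrix and that $m$ is ergodic for every $\varphi^x$. Let $f\in C(\X\times\Y)$ satisfy $\int f(x,\cdot)\,dm=0$ for all $x$. Then, for every initial point $x$ and every $t_0>0$,
\[
\lim_{\epsilon\to0}\int_\Y\sup_u\E\Big|\int_0^{t_0}f(X_t,Y_t)\,dt\Big|\;m(dy)=0 .
\]
\end{proposition}

\begin{proof}
By Girsanov's theorem, the law of $(X,Y)$ on $[0,t_0]$ has a density with respect to the law of the system without slow drift. This density is bounded in $L^2$ uniformly in $\epsilon$, $y$ and $u$. Since $f$ is bounded, the Cauchy--Schwarz inequality reduces the claim to that system.

There $X$ depends on neither $y$ nor $\epsilon$, and for each path of $X$ the map $y\mapsto Y_t$ preserves $m$. So if $y$ has law $m$, then $Y_t$ has law $m$ and is independent of $X$. Cut $[0,t_0]$ into intervals of length $\epsilon R$. On each of them $Y$ follows the frozen flow, with an error that tends to zero with $\epsilon$. The upper limit of the integral in the statement is therefore at most
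\[
\E\int_0^{t_0}\!\!\int_\Y\Big|\frac1R\int_0^Rf\big(X_t,\varphi^{X_t}_sy\big)\,ds\Big|\,m(dy)\,dt .
\]
This tends to zero as $R\to\infty$, by the ergodic theorem and dominated convergence.
\end{proof}

\section{Effective Stochastic Optimal Control}
\label{sec:effective}

In this section and the next, $\Y=\Gamma\backslash G$, where $G$ is a connected Lie group and $\Gamma$ is a cocompact lattice, and $m$ is the Haar probability measure. An element $V$ of the Lie algebra $\mathfrak g$ acts as the vector field $Vf(z)=\frac{d}{dt}f(ze^{tV})|_{t=0}$. Right translations preserve $m$. We assume:
\begin{itemize}
\item[III] There is a decomposition $\mathfrak g=\R N\oplus\R A\oplus\mathfrak s$ with
\[
[N,A]=N,\qquad[A,\mathfrak s]\subset\mathfrak s,\qquad[N,\mathfrak s]\subset\R A,\qquad\lim_{t\to\infty}\Ad(e^{-tA})|_{\mathfrak s}=0 .
\]
Moreover $g(x,\cdot)=\lambda(x)\Ad(k(x))A$ for smooth maps $\lambda:\X\to(0,\infty)$ and $k:\X\to G$.
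\item[IV] Let $\theta_i(x)$ be the $N$-component of $k^{-1}\partial_{x_i}k$. Then $\sigma(x,u)^\top\theta(x)\neq0$ on $\X\times\U$.
\end{itemize}
Write $a_t=e^{tA}$ and $n_w=e^{wN}$, so that $\Ad(a_{-t})N=e^tN$. The flow $z\mapsto za_t$ is a volume-preserving Anosov flow, and hence ergodic \cite{An2}. Its weak unstable leaves are the sets $\{zn_wa_t:w,t\in\R\}$. Examples are the geodesic flows of closed hyperbolic surfaces, and the suspensions of hyperbolic automorphisms of $\mathbb T^2$ with positive eigenvalues.

Hypothesis IV concerns one direction only. The matrix $\sigma\sigma^\top$ may be degenerate in the others.

\subsection{The Cell Problem along the Weak Unstable Leaves}

For $f\in C^3(\Y)$ define
\begin{equation}\label{eq:memory}
I_Tf(z):=\int_0^Tf(za_{-r})\,dr,\qquad\cR f(z):=\int_0^\infty e^{-2r}(N^2f)(za_{-r})\,dr .
\end{equation}
Differentiating under the integral gives
\begin{equation}\label{eq:memory2}
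A\,I_Tf=f-f(\cdot\,a_{-T}),\qquad N^2I_Tf=\cR f+O(e^{-2T}).
\end{equation}
The map $z\mapsto za_{-r}$ has Lipschitz constant at most $Ce^{Cr}$. Hence $\cR f$ is H\"older continuous for a small exponent, with norm at most $C\|f\|_{C^3}$.

Let $\cD$ be the space of continuous functions $\chi$ on $\Y$ such that $A\chi$, $N\chi$ and $N^2\chi$ exist and are continuous.

\begin{theorem}[Cell problem]\label{thm:cell}
Assume III. Let $f\in C^3(\Y)$ and $F(q)=\min_{u\in\U}\{\alpha(u)q+c(u)\}$, where $\alpha$ and $c$ are continuous and $0<\alpha_-\leqslant\alpha\leqslant\alpha_+$. There is a unique constant $\Lambda$ for which
\begin{equation}\label{eq:cell}
\mathcal C[\chi]:=A\chi+F(N^2\chi+\cR f)+f=\Lambda\quad\text{on }\Y
\end{equation}
has a solution $\chi\in\cD$. One can choose $\chi$ so that
\begin{equation}\label{eq:bound}
\|A\chi\|_\infty+\|N^2\chi\|_\infty\leqslant C\|f\|_{C^3},
\end{equation}
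where $C$ depends on $F$ only through $\alpha_\pm$. Moreover,
\begin{equation}\label{eq:minmax}
\min_\Y\mathcal C[\chi']\leqslant\Lambda\leqslant\max_\Y\mathcal C[\chi']\qquad\text{for every }\chi'\in\cD .
\end{equation}
\end{theorem}

The proof uses the following consequence of the Krylov--Safonov and Evans--Krylov theories \cite{Wa}. Let $F$ be as above, with $F(0)=0$, and let $U$ be a bounded viscosity solution of
\[
U_t+F(e^{-2t}U_{ww}+f_1)+f_2=0\quad\text{in }(-2,2)^2 .
\]
Then $U$ has interior H\"older seminorms bounded by $C(\osc U+\|f_1\|_\infty+\|f_2\|_\infty)$. If $f_1,f_2\in C^\gamma$, then $U_t$, $U_w$ and $U_{ww}$ have interior H\"older norms bounded by $C(\osc U+\|f_1\|_{C^\gamma}+\|f_2\|_{C^\gamma})$. The constants and exponents depend on $F$ only through $\alpha_\pm$.

\begin{proof}
Subtracting a constant from $c$, we may assume that $F(0)=\min c=0$. Write $\|f\|=\|f\|_{C^3}$.

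\medskip\noindent\emph{Step 1 (Discounted problem).}
Let $B$ be a scalar Brownian motion. For a control $u$ put
\[
w_t=\int_0^te^{-s}\sqrt{2\alpha(u_s)}\,dB_s,\qquad Z_t=zn_{w_t}a_t .
\]
For $0<\delta\leqslant1$ let
\[
\chi_\delta(z)=\inf_u\E\int_0^\infty e^{-\delta t}\big[\alpha(u_t)\cR f(Z_t)+c(u_t)+f(Z_t)\big]dt .
\]
This function is continuous, and $|\delta\chi_\delta|\leqslant C\|f\|$.

In the coordinates $(w,t)\mapsto zn_wa_t$ we have $A=\partial_t$ and $N=e^{-t}\partial_w$. By dynamic programming, $U(w,t)=\chi_\delta(zn_wa_t)$ is a viscosity solution of
\[
U_t+F(e^{-2t}U_{ww}+\cR f)+f-\delta U=0 .
\]
Put $E_\delta=\osc\chi_\delta+\|f\|$ and apply the two estimates above in turn. They show that $A\chi_\delta$, $N\chi_\delta$ and $N^2\chi_\delta$ are bounded by $CE_\delta$, together with their H\"older seminorms along the leaves.

\medskip\noindent\emph{Step 2 (Regularity across the leaves).}
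Let
\[
D(r)=\sup\big\{|\chi_\delta(ze^S)-\chi_\delta(z)|:\ z\in\Y,\ S\in\mathfrak s,\ |S|\leqslant r\big\}.
\]
Fix $t_0$ with $\|\Ad(a_{-t_0})|_{\mathfrak s}\|\leqslant1/4$. Run the processes $Z$ from $z$ and $Z'$ from $ze^S$ with the same control. Then $Z'_t=Z_t\exp(\Ad(a_{-t}n_{-w_t})S)$. By the bracket relations, for $t\leqslant t_0$,
\[
\Ad(a_{-t}n_{-w})S=\Ad(a_{-t})S+V,\qquad V\in\R N\oplus\R A,\qquad|V|\leqslant C(1+w^2)|S| .
\]
By Doob's inequality, $\sup_t|w_t|\leqslant r^{-1/8}$ outside an event of probability at most $Cr^{1/4}$. When this bound holds and $r$ is small, $Z$ and $Z'$ stay within $Cr^{3/4}$ of each other up to time $t_0$. Moreover $Z'_{t_0}=Z_{t_0}e^{S'}n_{w'}a_{t'}$, with $S'\in\mathfrak s$ and
\[
|S'|\leqslant r/4+Cr^{3/2}\leqslant r/2,\qquad|w'|+|t'|\leqslant Cr^{3/4}.
\]
Apply dynamic programming at time $t_0$ to both starting points. The terms $c(u)$ cancel. Using Step 1 and the H\"older continuity of $\cR f$, we get, for some $\gamma>0$ and all small $r$,
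\[
D(r)\leqslant D(r/2)+CE_\delta r^\gamma .
\]
Since $D(0+)=0$, iteration gives $D(r)\leqslant CE_\delta r^\gamma$. Together with Step 1, this yields $[\chi_\delta]_{C^\gamma(\Y)}\leqslant CE_\delta$.

\medskip\noindent\emph{Step 3 (Oscillation bound).}
We claim that $\osc\chi_\delta\leqslant C\|f\|$. Otherwise $\|f\|/\osc\chi_\delta\to0$ along some sequence of data $(\delta,F,f)$ with the same $\alpha_\pm$. By Step 2, a subsequence of $(\chi_\delta-\min\chi_\delta)/\osc\chi_\delta$ converges uniformly to a function $\hat\chi$ of oscillation $1$.

If $u_0$ minimizes $c$, then $F(q)\leqslant\alpha(u_0)q$. Passing to the limit with the bounds of Step 1, we obtain $A\hat\chi+\alpha_0N^2\hat\chi\geqslant0$ for some $\alpha_0\in[\alpha_-,\alpha_+]$. Let $z_0$ be a maximum point of $\hat\chi$. The parabolic strong maximum principle gives
\[
\hat\chi(z_0n_wa_t)=\max\hat\chi\qquad\text{for all }w\in\R,\ t\geqslant0 .
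\]
By ergodicity, some point $z_0n_wa_te^S$ near $z_0$ has an equidistributed forward orbit. This orbit is asymptotic to that of $z_0n_wa_t$. Hence $\hat\chi$ attains its maximum on a dense set and is constant, a contradiction.

\medskip\noindent\emph{Step 4 (Conclusion).}
Along a sequence $\delta\to0$, the functions $\chi_\delta-\min\chi_\delta$ converge uniformly to some $\chi$, and $\delta\chi_\delta$ converges to a constant $\Lambda$. Step 1 gives \eqref{eq:cell} and \eqref{eq:bound}. The leafwise derivatives of $\chi$ are uniform limits of its difference quotients, so they are continuous on $\Y$. Thus $\chi\in\cD$.

At a maximum point of $\chi-\chi'$ we have $A\chi=A\chi'$ and $N^2\chi\leqslant N^2\chi'$, so $\Lambda\leqslant\mathcal C[\chi']$ there. A minimum point gives the other half of \eqref{eq:minmax}. Uniqueness of $\Lambda$ follows.
\end{proof}

\subsection{The Effective Hamiltonian}

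\begin{definition}[Effective Hamiltonian]\label{def:H}
Assume III and IV. Given $(x,p,M)$, apply Theorem \ref{thm:cell} to
\[
f(z)=\frac{\ell_{x,p}\big(zk(x)^{-1}\big)}{\lambda(x)},\qquad F(q)=\frac{\cH_0\big(x,p,M+q\,\theta(x)\theta(x)^\top\big)}{\lambda(x)} .
\]
Here $\alpha(u)=|\sigma(x,u)^\top\theta(x)|^2/(2\lambda(x))$. We set $\overline\cH(x,p,M):=\lambda(x)\Lambda$ and $Q:=N^2\chi+\cR f$.
\end{definition}

A function is \emph{cohomologous to a constant} for a flow if it equals a constant plus the derivative of a continuous function along the flow. Such a function has the same average on every closed orbit.

\begin{proposition}[Properties of $\overline\cH$]\label{prop:hamiltonian}
Assume I--IV.
\begin{itemize}
\item[(a)] $\overline\cH$ satisfies \eqref{eq:structure}.
\item[(b)] We have $\int Q\,dm=0$ and
\begin{equation}\label{eq:deficit}
(\overline\cH-\cH_\av)(x,p,M)=\int_\Y\Big[\cH_0\big(x,p,M+Q\,\theta\theta^\top\big)-\cH_0(x,p,M)\Big]dm\leqslant0 .
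\end{equation}
\item[(c)] Equality holds if $|\sigma(x,u)^\top\theta(x)|$ does not depend on $u$. If $F$ is not affine on any neighborhood of $0$, equality holds if and only if $\ell_{x,p}$ is cohomologous to a constant for $\varphi^x$.
\item[(d)] For each $x$ there is a set $\mathcal M(x)$ of pairs $(\nu,\varpi)$, where $\nu$ is a $\varphi^x$-invariant probability measure and $\varpi$ is a probability measure on $\U$, such that
\[
\overline\cH(x,p,M)=\min_{(\nu,\varpi)\in\mathcal M(x)}\Big\{\int\ell_{x,p}\,d\nu+\int\Big[\langle\mu_\SC,p\rangle+\tfrac12\Tr(\sigma\sigma^\top M)+L_\SC\Big]d\varpi\Big\}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $f'$ and $\chi'$ be the datum and the corrector at $(x',p',M')$. By I and \eqref{eq:bound},
\[
\|f-f'\|_{C^2}\leqslant C\big(|x-x'|(1+|p'|)+|p-p'|\big),\qquad|A\chi'|+|N^2\chi'|+|\cR f'|\leqslant C(1+|p'|).
\]
Use $\chi'$ in the upper bound of \eqref{eq:minmax} at $(x,p,M)$, multiply by $\lambda(x)$, and subtract $\lambda(x')$ times the equation for $\chi'$. Since $\lambda$ and $|\sigma^\top\theta|^2$ are Lipschitz in $x$, we obtain \eqref{eq:structure}.

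(b) Right translations preserve $m$, so $A\chi$, $N^2\chi$ and $\cR f$ have mean zero. Integrating \eqref{eq:cell} gives the identity. The sign follows from Jensen's inequality, since $F$ is concave.

(c) In the first case $F$ is affine, so Jensen's inequality is an equality.

In the second case, suppose that equality holds. Then $F$ is affine on the range of $Q$. This range contains a neighborhood of $0$ unless $Q\equiv0$, because $Q$ is continuous with mean zero and $\Y$ is connected. So $Q\equiv0$, and \eqref{eq:cell} reads $f=\Lambda-F(0)-A\chi$.

Conversely, let $f=f_0-A\chi_0$ with $f_0$ constant and $\chi_0$ continuous. Then $\chi_0-\chi_0(\cdot\,a_{-T})=f_0T-I_Tf$. The points $zn_wa_{-T}$ and $za_{-T}$ approach each other as $T\to\infty$, so
\[
\chi_0(zn_w)-\chi_0(z)=-\lim_{T\to\infty}\big[I_Tf(zn_w)-I_Tf(z)\big].
\]
Both $NI_Tf$ and $N^2I_Tf$ converge uniformly. Hence $\chi_0\in\cD$ and $N^2\chi_0=-\cR f$. Thus $\chi_0$ solves \eqref{eq:cell} with $\Lambda=f_0+F(0)$, which is the claimed equality.

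(d) Fix $x$, and with it $\alpha$. Regard $\Lambda$ as a function of $(f,c)\in C^3(\Y)\times C(\U)$. It is positively homogeneous, and it is superadditive by \eqref{eq:minmax}. By the Hahn--Banach theorem it is the minimum of the linear functionals that dominate it.

If $f,c\geqslant0$, take $\chi'=-I_Tf$ in \eqref{eq:minmax} and use \eqref{eq:memory2}. Letting $T\to\infty$ gives $\Lambda(f,c)\geqslant0$. We also have $\Lambda(\pm1,0)=\Lambda(0,\pm1)=\pm1$. By the proof of (c), $\Lambda(\pm A\chi_0,0)=0$ for smooth $\chi_0$. So each dominating functional is a pair of probability measures, the first of which is invariant under $a_t$. Push that measure forward by $z\mapsto zk(x)^{-1}$.
\end{proof}

By (d), the effective equation is again a Bellman equation, with an invariant measure of the fast flow as an additional control. When the inequality in \eqref{eq:deficit} is strict, the minimizing $\nu$ differs from $m$. By ergodicity it is then not absolutely continuous.

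\section{Convergence of the Multiscale Optimal Value Function}
\label{sec:convergence}

\begin{theorem}[Uniform convergence]\label{thm:convergence}
Assume I--IV. As $\epsilon\to0$, the functions $v^\epsilon$ converge uniformly on $\X\times\Y$ to the unique viscosity solution $\overline v$ of \eqref{eq:limit} with $\cH=\overline\cH$. Moreover $\overline v\leqslant v_\av$.
\end{theorem}

\begin{proof}
Consider the relaxed semilimits
\[
v_{\sup}(x_0)=\limsup_{\epsilon\to0,\,x\to x_0}\max_yv^\epsilon(x,y),\qquad v_{\inf}(x_0)=\liminf_{\epsilon\to0,\,x\to x_0}\min_yv^\epsilon(x,y).
\]
Let $\Psi$ be smooth, and let $v_{\sup}-\Psi$ have a strict local maximum at $x_0\in\X$. Take $f$ and $\chi$ from Definition \ref{def:H} at $(x_0,p,M)$, where $p=D\Psi(x_0)$ and $M=D^2\Psi(x_0)$.

\medskip\noindent\emph{Step 1 (Smooth approximate corrector).}
In the charts $(S,w,t)\mapsto z_0e^Sn_wa_t$ we again have $A=\partial_t$ and $N=e^{-t}\partial_w$. Use a partition of unity and mollify in these charts. Since $\chi\in\cD$, for each $\eta>0$ we obtain $\chi_\eta\in C^\infty(\Y)$ with
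\[
|A\chi_\eta-A\chi|+|N^2\chi_\eta-N^2\chi|\leqslant\eta .
\]

\medskip\noindent\emph{Step 2 (Multiscale test function).}
Let $T=\frac12\log(1/\epsilon)$, and define the forecast $z=z(x,y):=y\,k(x)a_T$. Put
\[
\Xi(x,y):=\chi_\eta(z)+I_Tf(z)=\chi_\eta\big(yk(x)a_T\big)+\int_0^Tf\big(yk(x)a_t\big)\,dt .
\]
When $y$ follows $\varphi^x_s$, the forecast follows $za_{\lambda(x)s}$. So \eqref{eq:memory2} gives
\begin{equation}\label{eq:dy}
g\cdot D_y\Xi=\lambda(x)\big[A\chi_\eta(z)+f(z)-f(yk(x))\big].
\end{equation}
The derivative of $yk(x)a_t$ with respect to $x_i$ is the vector field
\[
\Ad(a_{-t})\big(k^{-1}\partial_{x_i}k\big)=e^t\theta_i(x)N+O(1).
\]
The remainder and its $x$-derivatives are bounded uniformly in $t\geqslant0$. Since $\epsilon e^{2T}=1$, we obtain, uniformly in $(x,y)$,
\begin{equation}\label{eq:dx}
\epsilon\Xi=O(\epsilon T),\qquad\epsilon D_x\Xi=O(\sqrt\epsilon),\qquad\epsilon D_x^2\Xi=\big(N^2\chi_\eta+\cR f\big)(z)\,\theta\theta^\top+O(\sqrt\epsilon).
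\end{equation}

\medskip\noindent\emph{Step 3 (Subsolution property).}
Because $\epsilon\Xi\to0$ uniformly, along a sequence $\epsilon\to0$ the function $v^\epsilon-\Psi-\epsilon\Xi$ has local maximum points $(x_\epsilon,y_\epsilon)$ with $x_\epsilon\to x_0$ and $v^\epsilon(x_\epsilon,y_\epsilon)\to v_{\sup}(x_0)$.

Suppose that infinitely many $x_\epsilon$ lie on $\partial\X$ and satisfy the boundary inequality. Then \eqref{eq:dx} gives $\langle p,D\phi(x_0)\rangle\leqslant h(x_0)$.

Otherwise the subsolution inequality for \eqref{eq:hjb} holds at $(x_\epsilon,y_\epsilon)$ for small $\epsilon$. By the choice of $f$, the last term of \eqref{eq:dy} cancels the term $\ell$ in \eqref{eq:hjb} up to $o(1)$. With $z_\epsilon=z(x_\epsilon,y_\epsilon)$, we get
\begin{align*}
\beta v_{\sup}(x_0)&\leqslant\lambda(x_0)(A\chi_\eta+f)(z_\epsilon)+\cH_0\Big(x_0,p,M+(N^2\chi_\eta+\cR f)(z_\epsilon)\,\theta\theta^\top\Big)+o(1)\\
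&\leqslant\overline\cH(x_0,p,M)+C\eta+o(1).
\end{align*}
Let $\epsilon\to0$ and then $\eta\to0$. This shows that $v_{\sup}$ is a subsolution of \eqref{eq:limit}.

\medskip\noindent\emph{Step 4 (Comparison).}
The same argument at minimum points shows that $v_{\inf}$ is a supersolution. By Proposition \ref{prop:hamiltonian}(a) and comparison, $v_{\sup}\leqslant v_{\inf}$. Hence both equal $\overline v$, and the convergence is uniform by compactness. By \eqref{eq:deficit}, $\overline v$ is a subsolution of the averaged problem, so $\overline v\leqslant v_\av$.
\end{proof}

\begin{remark}
In the usual theory the perturbation of the test function is small in $C^2$ with respect to $x$. By \eqref{eq:dx}, ours is small only in $C^1$. Its Hessian has order one and, in the limit, mean zero. A semilinear equation averages it out, while a fully nonlinear equation in general does not.
\end{remark}

\section{Failure of Averaging without Algebraic Structure}
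\label{sec:failure}

We now drop III and IV. Let $\X$ be an interval and $x_0$ an interior point. Fix any $0<\alpha_-<\alpha_+$, and consider
\begin{equation}\label{eq:scalar}
dX_t=\sqrt{2u_t}\,dW_t-D\phi(X_t)\,dl_t,\qquad u_t\in[\alpha_-,\alpha_+],\qquad L_\SC=0,\quad h=0 .
\end{equation}
The fast field satisfies II and the following hypothesis.
\begin{itemize}
\item[V] The flow $\varphi^{x_0}$ has a continuous invariant splitting $T\Y=E^u\oplus E^{cs}$, with $\dim E^u=1$, such that at every point and for all $t\geqslant0$
\[
\|D\varphi^{x_0}_t|_{E^u}\|\geqslant C^{-1}e^{ct},\qquad\|D\varphi^{x_0}_t|_{E^{cs}}\|\leqslant Ce^{-ct}\,\|D\varphi^{x_0}_t|_{E^u}\| ,
\]
where $c,C>0$. Moreover, there is no forward orbit along which $\partial_xg(x_0,\cdot)$ always lies in $E^{cs}$.
\end{itemize}
Every Anosov flow in dimension three has such a splitting.

\begin{theorem}[Failure of averaging]\label{thm:failure}
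Assume II, V and \eqref{eq:scalar}. There is a smooth cost $L_\SF$ with $\int L_\SF(x,\cdot)\,dm=0$ for all $x$, so that $v_\av\equiv0$, and such that
\[
\limsup_{\epsilon\to0}\ \max_{y\in\Y}v^\epsilon(x_0,y)<0 .
\]
\end{theorem}

\subsection{Expanding Directions}

Let $\mathcal I$ be a small compact interval around $x_0$, which we shrink when necessary. Put $\M=\mathcal I\times\Y$ and $\Phi_t(x,y)=(x,\varphi_t^xy)$. The splitting in V persists for $x\in\mathcal I$, and $E^u$ is H\"older continuous on $\M$ \cite{BP}. Let $\pi^u$ be the projection onto $E^u$ along $E^{cs}$, and let $J_t(q)=\|D\Phi_t|_{E^u_q}\|$.

Average the metric of $\Y$ along $\varphi^{x_0}$ over a long time interval. In the new metric,
\[
J_t(q)=\exp\int_0^t\lambda^u(\Phi_sq)\,ds,\qquad0<c\leqslant\lambda^u\leqslant C,\qquad\lambda^u\text{ H\"older continuous.}
\]
Define
\[
\vartheta(q)=\int_0^\infty D\Phi_{-t}\,\pi^u\partial_xg(\Phi_tq)\,dt\in E^u_q .
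\]
The variational equation gives $D\Phi_t\partial_x=\partial_x+\int_0^tD\Phi_{t-s}\,\partial_xg\,ds$. Hence the bundle $E^{cs}\oplus\R(\partial_x-\vartheta)$ is invariant and is dominated by $E^u$. Extend $\pi^u$ to $T\M$ as the projection along this bundle. Then $\pi^u\partial_x=\vartheta$ and, after decreasing $c$,
\begin{equation}\label{eq:domination}
|D\Phi_t\xi|\leqslant J_t\big(|\pi^u\xi|+Ce^{-ct}|\xi|\big)\qquad(\xi\in T\M,\ t\geqslant0).
\end{equation}
By V, $\vartheta$ does not vanish identically on any forward orbit over $x_0$. By compactness and continuity, for small $\mathcal I$,
\begin{equation}\label{eq:variance}
C^{-1}\leqslant\int_0^\infty|\vartheta(\Phi_sq)|^2J_s(q)^{-2}\,ds\leqslant C\qquad(q\in\M).
\end{equation}

We use two classical facts about the leaves $W^u(q)$ tangent to $E^u$.
\begin{itemize}
\item[(F1)] \emph{Affine parameters} \cite{KL,KK}. There are diffeomorphisms $\cE_q:E^u_q\to W^u(q)$, continuous in $q$ in the local $C^1$ topology, with
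\[
\cE_q(0)=q,\qquad D\cE_q(0)=\mathrm{id},\qquad\Phi_t\circ\cE_q=\cE_{\Phi_tq}\circ D\Phi_t .
\]
For $q'\in W^u(q)$, the map $\cE_{q'}^{-1}\circ\cE_q$ is affine. Moreover,
\[
\log|D\cE_q(\xi)|=\int_{-\infty}^0\big[\lambda^u(\Phi_t\cE_q(\xi))-\lambda^u(\Phi_tq)\big]dt .
\]
\item[(F2)] \emph{Absolute continuity} \cite{BP,PS}. The conditional measures of the invariant volume $m$ on pieces of leaves have density proportional to $1/|D\cE_q|$ with respect to arclength. That is, they are uniform in the affine parameter.
\end{itemize}
By (F1), $\dist(\Phi_t\cE_q(\xi),\Phi_tq)\leqslant C\min\{1,e^{ct}|\xi|\}$ for $t\leqslant0$. Therefore, for every H\"older function $f$ on $\M$,
\begin{equation}\label{eq:past}
\int_{-\infty}^0\big|f(\Phi_t\cE_q(\xi))-f(\Phi_tq)\big|\,dt\leqslant C_f(1+|\xi|).
\end{equation}

\subsection{Steering a Martingale by Its Volatility}

The next lemma provides a cost with positive integral whose expectation the controller can make nonpositive, from any starting point, by acting only in a bounded box.

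\begin{lemma}\label{lem:steer}
There are constants $K>0$ and $0<\tau_0<\tau_1$, and even Lipschitz functions $\psi:\R\to\R$ and $a_*:\R\to[\alpha_-,\alpha_+]$, with the following properties. Outside $(-K,K)$, the function $\psi$ vanishes and $a_*$ is constant. Moreover $\int\psi>0$.

Let $\rho\in L^2(0,\infty)$ be deterministic, put $\tau(s)=\int_s^\infty\rho^2$, and suppose that $\tau(0)\geqslant\tau_1$ and $\tau(R)\leqslant\tau_0$. Let $dw_s=\sqrt{2u_s}\,\rho(s)\,dB_s$, with any initial value, where $u$ is a control such that
\[
u_s=a_*(w_s)\quad\text{whenever }(w_s,\tau(s))\in[-K,K]\times[\tau_0,\tau_1].
\]
Then $\E\psi(w_R)\leqslant0$.
\end{lemma}

\begin{proof}
Take a smooth strictly increasing function $a:\R\to(\alpha_-,\alpha_+)$. The solution of
\[
a(\psi_0)\psi_0''+\psi_0=0,\qquad\psi_0(0)=1,\quad\psi_0'(0)=0,
\]
is even and periodic, and it changes sign at simple zeros. Over a period $\int\psi_0/a(\psi_0)=0$, and so
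\[
\int\psi_0=\int\big(a(\psi_0)-a(0)\big)\frac{\psi_0}{a(\psi_0)}>0 .
\]
Choose a zero $K_1$ with $\psi_0'(K_1)>0$, so large that $\psi_1=\psi_0\mathbf 1_{[-K_1,K_1]}$ has positive integral. Both corners of $\psi_1$ are concave.

Choose $K\geqslant3K_1/2$ with $\alpha_+(\pi/2K)^2\leqslant1/2$, and let $\psi_2(w)=\cos(\pi w/2K)\mathbf 1_{[-K,K]}(w)$. Both corners of $\psi_2$ are convex, and $\psi_2\geqslant1/2$ on $[-K_1,K_1]$. Set
\[
a_*=a(\psi_1),\qquad\psi=\psi_1-2\eta\psi_2,
\]
with $\eta>0$ so small that $\int\psi>0$.

Let $C_0=\eta+2\alpha_+\|\psi_0''\|_\infty$. Choose $\tau_0>0$ with $C_0\tau_0\leqslant\eta/2$ and $e^{\tau_0/2}\leqslant3/2$. Choose $\tau_1>\tau_0$ with $e^{-\tau_1}\psi_1\leqslant\eta e^{-\tau_1/2}\psi_2$. Take times $s_1<s_0\leqslant R$ with $\tau(s_i)=\tau_i$.

By the It\^o--Tanaka formula, on $[s_1,s_0]$ the process $e^{-\tau}\psi_1(w)$ is a supermartingale and $e^{-\tau/2}\psi_2(w)$ is a submartingale. So $e^{-\tau}\psi_1(w)-\eta e^{-\tau/2}\psi_2(w)$ is a supermartingale, and it is nonpositive at $s_1$. This gives
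\[
\E\big(\psi_1-\tfrac32\eta\psi_2\big)(w_{s_0})\leqslant0 .
\]
On $[s_0,R]$ consider $\psi_1(w)-(2\eta-C_0\tau)\psi_2(w)$. For every control its local time terms are nonpositive, and its drift is at most $\rho^2[u\psi_1''-(C_0-\eta)\psi_2]\leqslant0$. Its expectation at $s_0$ is nonpositive, and at time $R$ it dominates $\psi(w_R)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:failure}}

\noindent\emph{Step 1 (The cost).}
Let $\varrho=(\tau_1/\tau_0)^{1/2}$ and $t_1=1+c^{-1}\log(2\varrho)$. An unstable leaf contains at most one periodic or fixed point, so there is a point $p_*$ that is neither for $\varphi^{x_0}$. Let $\Sigma\subset\Y$ be a small disc of codimension two through $p_*$, transversal to $E^u\oplus\R g$. Let $e$ be a continuous unit section of $E^u$ near $(x_0,p_*)$. Consider the map
\[
\Pi(x,p,t,\omega)=\Phi_t\,\cE_{(x,p)}(\omega e),\qquad(x,p,t,\omega)\in\mathcal I\times\Sigma\times[-t_1,t_1]\times[-r_1,r_1].
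\]
It is injective on the segment $\{(x_0,p_*,t,0)\}$. By transversality it is locally injective near that segment. Hence it is injective if $\mathcal I$, $\Sigma$ and $r_1$ are small, and it is open in the interior by invariance of domain. We also require $1/2\leqslant|D\cE_q(\xi)|\leqslant2$ for $|\xi|\leqslant r_1$.

Fix $r>0$ with $K(1+\varrho)r\leqslant r_1$. Fix a nonzero continuous function $b\geqslant0$ with compact support in the interior of $\Sigma\times[-1,1]$. Define
\[
\ell_0\big(\Pi(x,p,t,\omega)\big)=b(p,t)\,\psi(\omega/r),
\]
and $\ell_0=0$ outside the image of $\Pi$. This function is continuous. By (F2) and $\int\psi>0$, we have $\int\ell_0(x_0,\cdot)\,dm>0$. Approximate $\ell_0(x_0,\cdot)$ uniformly by a smooth function, subtract the mean, and shrink $\mathcal I$. We obtain $\ell\in C^\infty(\Y)$ and $c_0>0$ with
\begin{equation}\label{eq:ell}
\int\ell\,dm=0,\qquad\ell\leqslant\ell_0-c_0\quad\text{on }\M .
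\end{equation}
Take a smooth function $\zeta$ supported in the interior of $\mathcal I$, with $0\leqslant\zeta\leqslant1$ and $\zeta(x_0)=1$. The cost is $L_\SF(x,y)=\zeta(x)\ell(y)$.

From now on, constants may depend on these choices. They do not depend on the parameter $R\geqslant1$ unless this is indicated.

\medskip\noindent\emph{Step 2 (A control problem on one leaf).}
Fix points $q,z\in\M$ and unit vectors $e_q\in E^u_q$ and $e_z\in E^u_z$. Define $\rho$, $\tau$ and $P$ by
\[
D\Phi_{-s}\,\vartheta(\Phi_sq)=\rho(s)e_q,\qquad\tau(s)=\int_s^\infty\rho^2,\qquad P(w,t)=\Phi_t\,\cE_z(we_z).
\]
By \eqref{eq:variance}, $\tau(s)$ is comparable to $J_s(q)^{-2}$. The function $\log|\partial_wP(w,t)|$ increases in $t$ at a rate between $c$ and $C$. At $t=0$ it is $O(1+|w|)$, by (F1) and \eqref{eq:past}. Let $t_*(w)$ and $t^*(w)$ be the times at which $|\partial_wP(w,\cdot)|$ equals $1$ and $J_R(q)$, respectively. Then
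\begin{equation}\label{eq:times}
|t_*(w)|\leqslant C(1+|w|),\qquad C^{-1}R\leqslant t^*(w)-t_*(w)\leqslant CR .
\end{equation}
We claim that there is a control $u$ for which $w_s=\int_0^s\sqrt{2u}\,\rho\,dB$ satisfies
\begin{equation}\label{eq:leaf}
\E\int_0^{t^*(w_R)}\ell\big(P(w_R,t)\big)\,dt\leqslant C-c_1R,
\end{equation}
with $C$ and $c_1>0$ independent of $q$ and $z$.

Call $(w^i,t^i)$ a \emph{crossing} if $P(w^i,t^i)=(x,p^i)$ with $p^i\in\Sigma$. Its \emph{scale} is $r^i=r/|\partial_wP(w^i,t^i)|$. By (F1),
\begin{equation}\label{eq:crossing}
P(w,t)=\Phi_{t-t^i}\,\cE_{(x,p^i)}\Big(\pm r\,\frac{w-w^i}{r^i}\,e\Big).
\end{equation}
Every visit of $P$ to the support of $\ell_0$ comes from exactly one crossing. Since $\psi$ is even,
\begin{equation}\label{eq:sum}
\ell_0(P(w,t))=\sum_ib(p^i,t-t^i)\,\psi\Big(\frac{w-w^i}{r^i}\Big).
\end{equation}
To each crossing attach the box
\[
\mathcal B^i=\big[w^i-Kr^i,\,w^i+Kr^i\big]\times\big[\tau_0(r^i)^2,\,\tau_1(r^i)^2\big].
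\]

These boxes are pairwise disjoint. Indeed, suppose that $\mathcal B^i$ meets $\mathcal B^j$. Then $\varrho^{-1}\leqslant r^i/r^j\leqslant\varrho$ and $|w^j-w^i|\leqslant K(1+\varrho)r^i$. By \eqref{eq:crossing},
\[
(x,p^j)=\Phi_{t^j-t^i}\,\cE_{(x,p^i)}(\omega e)\quad\text{with }|\omega|\leqslant r_1 .
\]
Differentiating \eqref{eq:crossing} gives $r^i/r^j=J_{t^j-t^i}\,|D\cE|$, so $|t^j-t^i|\leqslant t_1$. Injectivity of $\Pi$ now gives $t^j=t^i$ and $\omega=0$, that is, $i=j$.

Call a crossing \emph{active} if $\tau_1(r^i)^2\leqslant\tau(0)$ and $\tau_0(r^i)^2\geqslant\tau(R)$. Use the feedback
\[
u_s=a_*\Big(\frac{w_s-w^i}{r^i}\Big)\quad\text{when }(w_s,\tau(s))\text{ lies in an active box }\mathcal B^i,
\]
and $u_s=a_*(K)$ otherwise. For fixed $R$ the active scales are bounded below. So this feedback is Lipschitz in $w$, and the equation for $w$ has a strong solution. After rescaling, Lemma \ref{lem:steer} gives
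\[
\E\,\psi\Big(\frac{w_R-w^i}{r^i}\Big)\leqslant0\qquad\text{for every active }i .
\]

On the support of the $i$-th term of \eqref{eq:sum}, $|\partial_wP|$ is comparable to $1/r^i$. Thus active terms occur only for $t\in[t_*-C,t^*+C]$, and all terms occurring for $t\in[t_*+C,t^*-C]$ are active. With $b^i=\int b(p^i,t)\,dt\geqslant0$, it follows that
\[
\int_0^{t^*(w)}\ell_0(P(w,t))\,dt=\sum_{i\text{ active}}b^i\,\psi\Big(\frac{w-w^i}{r^i}\Big)+O(1+|w|).
\]
The sum of the absolute values of the terms is at most $CR$, and $\E w_R^2\leqslant2\alpha_+\tau(0)\leqslant C$. Take expectations at $w=w_R$ and use \eqref{eq:ell} and \eqref{eq:times}. This proves \eqref{eq:leaf}.

\medskip\noindent\emph{Step 3 (Transfer to the multiscale system).}
Let $\kappa=\sqrt\epsilon$. For $q\in\M$ define $T(q)$ and $S^\epsilon(q)$ by
\begin{equation}\label{eq:S}
\kappa J_{T(q)}(q)=1,\qquad S^\epsilon(q)=\int_0^{T(q)}\ell(\Phi_tq)\,dt .
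\end{equation}
Put $S^\epsilon=0$ outside $\M$. Note that $|S^\epsilon|\leqslant C|\log\epsilon|$.

Let $\epsilon\to0$ along a sequence, and start the system at points $q_\epsilon$ converging to an interior point $q$ of $\M$. Put
\[
D_\epsilon=\int_0^R\ell(Y_{\epsilon s})\,ds+S^\epsilon(X_{\epsilon R},Y_{\epsilon R})-S^\epsilon(q_\epsilon).
\]
We claim that, along a subsequence and for suitable controls,
\begin{equation}\label{eq:block}
\sup_\epsilon\E|D_\epsilon|<\infty,\qquad\limsup\E D_\epsilon\leqslant C_1-c_1R,
\end{equation}
with $C_1$ independent of $q$ and $R$.

Write $T=T(q_\epsilon)$ and choose unit vectors $e_\epsilon\in E^u_{q_\epsilon}$. Along a subsequence,
\[
e_\epsilon\to e_q,\qquad\Phi_Tq_\epsilon\to z,\qquad\kappa D\Phi_Te_\epsilon\to e_z .
\]
The process $B_s=W_{\epsilon s}/\kappa$ is a Brownian motion, and we may realize all the systems with the same $B$. In the fast time $s$, use the control of Step 2. The probability that $X$ leaves $\mathcal I$ before time $\epsilon R$ is smaller than any power of $\epsilon$, so this event can be ignored.

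Let $q'_\epsilon=\Phi_{-R}(X_{\epsilon R},Y_{\epsilon R})$. Apply It\^o's formula to $\Phi_{-s}(X_{\epsilon s},Y_{\epsilon s})$. In a chart around $q$ it gives
\[
\frac{q'_\epsilon-q_\epsilon}{\kappa}\longrightarrow\xi:=\int_0^R\sqrt{2u_s}\;D\Phi_{-s}(\Phi_sq)\,\partial_x\;dB_s\quad\text{in }L^2 .
\]
We may assume that the convergence is also almost sure. Since $\pi^u\partial_x=\vartheta$, we have $\pi^u\xi=w_Re_q$.

By Lemma \ref{lem:orbits}(a), and since $|S^\epsilon\circ\Phi_R-S^\epsilon|\leqslant CR$, the variables $D_\epsilon$ are bounded in $L^2$ for fixed $R$. It therefore suffices to bound their almost sure upper limit.

Let $\hat t=R+T(\Phi_Rq'_\epsilon)$. This is the time at which $\kappa J_{\hat t}(q'_\epsilon)=J_R(q'_\epsilon)$, and
\[
D_\epsilon=\int_0^{\hat t}\ell(\Phi_tq'_\epsilon)\,dt-\int_0^T\ell(\Phi_tq_\epsilon)\,dt+o(1).
\]
We compare $q'_\epsilon$ with the point $\tilde q_\epsilon=\cE_{q_\epsilon}(\kappa w_Re_\epsilon)$ on the unstable leaf of $q_\epsilon$. By (F1), locally uniformly in $t$,
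\[
\Phi_{T+t}\,\tilde q_\epsilon\to P(w_R,t),\qquad\kappa J_{T+t}(\tilde q_\epsilon)\to|\partial_wP(w_R,t)| .
\]
The vector $(q'_\epsilon-\tilde q_\epsilon)/\kappa$ is bounded, and its unstable component tends to zero. So Lemma \ref{lem:orbits}(b) applies up to time $T+t$, for every fixed $t$. Applied to $\lambda^u$, it gives $\hat t-T\to t^*(w_R)$. Applied to $\ell$, it allows us to replace $q'_\epsilon$ by $\tilde q_\epsilon$ in the first integral. Splitting that integral at $T$ and using \eqref{eq:past}, we obtain
\[
\limsup D_\epsilon\leqslant C(1+|w_R|)+\int_0^{t^*(w_R)}\ell\big(P(w_R,t)\big)\,dt\qquad\text{a.s.}
\]
Together with \eqref{eq:leaf}, this proves \eqref{eq:block}.

\medskip\noindent\emph{Step 4 (The value function).}
Fix $R$ with $C_1-c_1R\leqslant-1$. For $\eta>0$ let
\[
\Upsilon^\epsilon=-\eta\zeta^3+\epsilon\zeta S^\epsilon,\qquad M_\epsilon=\max_{\X\times\Y}(v^\epsilon-\Upsilon^\epsilon).
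\]
Take a sequence along which $M_\epsilon$ tends to its upper limit $M_0$ and the maximum points $q_\epsilon$ tend to some $q=(x,y)$. By dynamic programming at time $\epsilon R$, every control satisfies
\[
(1-e^{-\beta\epsilon R})M_\epsilon\leqslant\E\Big[\int_0^{\epsilon R}e^{-\beta t}\zeta(X_t)\ell(Y_t)\,dt+e^{-\beta\epsilon R}\,\Upsilon^\epsilon(X_{\epsilon R},Y_{\epsilon R})-\Upsilon^\epsilon(q_\epsilon)\Big].
\]
Divide by $\epsilon$. Since $\zeta^3+|(\zeta^3)''|\leqslant C\zeta$ and $\zeta$ vanishes near $\partial\X$, It\^o's formula bounds the contribution of $-\eta\zeta^3$ by $C_2\eta R\,\zeta(x)+o(1)$. Freezing $\zeta$ and the discount factor in the other terms costs $O(\sqrt\epsilon\,|\log\epsilon|)$. Hence
\[
\beta RM_0\leqslant\zeta(q_\epsilon)\,\E D_\epsilon+C_2\eta R\,\zeta(x)+o(1).
\]
If $x$ is outside the support of $\zeta$, the right-hand side tends to $0$. Otherwise use the controls of Step 3, which give $\beta RM_0\leqslant(C_2\eta R-1)\zeta(x)$. With $\eta=1/(C_2R)$ we get $M_0\leqslant0$ in both cases. Since $\epsilon S^\epsilon\to0$ uniformly,
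\[
\limsup_{\epsilon\to0}\max_yv^\epsilon(x_0,y)\leqslant-\eta<0 .
\]
This completes the proof.\qed

\section{Examples}
\label{sec:examples}

Let $\Y$ be the unit tangent bundle of a closed oriented surface of negative curvature, with its Liouville measure. Let $A$ generate the geodesic flow and let $V$ generate the rotation of the fibers. The field
\[
g(x,\cdot)=A+xV
\]
describes a charged particle in a magnetic field of intensity $x$, and it preserves $m$. In negative curvature $V$ is everywhere transversal to the weak stable bundle. So hypothesis V holds at $x_0=0$, and Theorem \ref{thm:failure} applies to every such surface.

For curvature $-1$ we can take $G=\mathrm{PSL}_2(\R)$ and
\[
A=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad\mathfrak s=\R N^\top,\qquad V=\frac{N^\top-N}{2}.
\]
Let $\X=[-x_*,x_*]$ with $0<x_*<1$. With $V'=(N+N^\top)/2$, one has $\Ad(e^{rV'})A=A\cosh r-V\sinh r$. Hence III holds with
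\[
\lambda(x)=\sqrt{1-x^2},\qquad k(x)=\exp\big(-\operatorname{artanh}(x)\,V'\big),\qquad\theta(x)=-\frac{1}{2(1-x^2)} .
\]
Both examples below use this fast system.

\subsection{Control Problem with Semilinear HJB Equation}

Let $\sigma_0>0$ and
\[
dX_t=\big[\mu_\SF(X_t,Y_t)-u_t\big]dt+\sigma_0\,dW_t-D\phi(X_t)\,dl_t,\qquad u_t\in[u_a,u_b],
\]
with any data satisfying I. Hypothesis IV holds, and $\overline\cH=\cH_\av$ by Proposition \ref{prop:hamiltonian}(c). By Theorem \ref{thm:convergence}, $v^\epsilon\to v_\av$ uniformly. This includes initial states on closed orbits, where the frozen time averages need not equal the spatial averages.

\subsection{Control Problem with Fully Nonlinear HJB Equation}

Now let the control act on the variance at a quadratic cost, as in the second example of \cite{CCV}. For $0<u_a<\bar u<u_b$ take
\[
dX_t=\sqrt{u_t}\,dW_t-D\phi(X_t)\,dl_t,\qquad u_t\in[u_a,u_b],\qquad L_\SC=(u-\bar u)^2,\qquad h=0 .
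\]
Let $L_\SF(y)$ be any smooth function with mean zero and with nonzero integral over some closed geodesic.

The averaged problem has value $v_\av\equiv0$ and optimal control $u\equiv\bar u$. For small $|M|$,
\[
\cH_0(x,p,M)=\frac{\bar uM}{2}-\frac{M^2}{16},
\]
which is strictly concave in $M$. The function $L_\SF$ is not cohomologous to a constant for the geodesic flow. Hence $\overline\cH(0,0,0)<0$ by Proposition \ref{prop:hamiltonian}(b) and (c).

Theorem \ref{thm:convergence} gives $v^\epsilon\to\overline v\leqslant0$ uniformly. If $\overline v(0)$ were zero, the zero function would touch $\overline v$ from above at $0$. That would force $\overline\cH(0,0,0)\geqslant0$. Therefore
\[
\lim_{\epsilon\to0}v^\epsilon(0,y)=\overline v(0)<0=v_\av(0)\qquad\text{for every }y\in\Y .
\]
This holds however short the interval $[u_a,u_b]$ is and however small $L_\SF$ is.

\appendix
\section{Nearby Orbits up to the Forecast Time}
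\label{sec:appendix}

We keep the notation of Section~\S\ref{sec:failure}, in particular \eqref{eq:S}.

\begin{lemma}\label{lem:orbits}
\leavevmode
\begin{itemize}
\item[(a)] For all $q,q'\in\M$, we have $|S^\epsilon(q)-S^\epsilon(q')|\leqslant C\log\big(2+\dist(q,q')/\kappa\big)$.
\item[(b)] Let $\kappa\to0$. Let $q$ and $q'=\exp_q(\kappa\xi)$ be points of $\M$, depending on $\kappa$, with $\xi$ bounded and $\pi^u\xi\to0$. Let $T'\to\infty$ be times such that $\kappa J_{T'}(q)$ stays bounded. Then, for every H\"older function $f$ on $\M$,
\[
\int_0^{T'}\big|f(\Phi_tq')-f(\Phi_tq)\big|\,dt\longrightarrow0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $J_i=J_i(q)$. While the two orbits are close, let $\Delta_i=\exp_{\Phi_iq}^{-1}(\Phi_iq')$ for integers $i\geqslant0$. Then $\Delta_{i+1}=D\Phi_1\Delta_i+O(|\Delta_i|^2)$. Summing and using \eqref{eq:domination}, we find that $d_i=|\Delta_i|/J_i$ satisfies
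\begin{equation}\label{eq:recursion}
d_i\leqslant|\pi^u\Delta_0|+Ce^{-ci}|\Delta_0|+C\sum_{j<i}J_jd_j^2 .
\end{equation}
We also have $J_j\leqslant e^{-c(i-j)}J_i$ for $j\leqslant i$.

(a) Let $d=\max\{\kappa,\dist(q,q')\}$, and let $\delta_0$ be a small constant. If $d\geqslant\delta_0$, the claim follows from $|S^\epsilon|\leqslant C|\log\kappa|$.

Otherwise define $t_0$ by $dJ_{t_0}(q)=\delta_0$. By induction, \eqref{eq:recursion} gives $d_i\leqslant Cd$ for $i\leqslant t_0$. Thus
\[
\dist(\Phi_tq,\Phi_tq')\leqslant Ce^{-c(t_0-t)}\qquad(0\leqslant t\leqslant t_0).
\]
So the integrals of $\ell$ along the two orbits up to $t_0$ differ by $O(1)$, and so do those of $\lambda^u$. The latter fact shows that $T(q)$ and $T(q')$ are both within $C\log(2+d/\kappa)$ of $t_0$. This proves (a).

(b) Put $\hat d_i=d_i/\kappa$. Then
\[
\hat d_i\leqslant|\pi^u\xi|+Ce^{-ci}+C\sum_{j<i}\kappa J_j\,\hat d_j^{\,2}.
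\]
Since $\kappa J_j\leqslant Ce^{-c(T'-j)}$, we have
\[
\sum_{j\leqslant T'}\kappa J_j\leqslant C,\qquad\sum_{j\leqslant T'}\kappa J_je^{-2cj}\to0 .
\]
Let $\eta$ be a sufficiently large constant times $|\pi^u\xi|+\sum_{j\leqslant T'}\kappa J_je^{-2cj}$. Then $\eta\to0$. Once $\eta$ is small, induction gives $\hat d_i\leqslant\eta+Ce^{-ci}$ for all $i\leqslant T'$. Hence
\[
\dist(\Phi_tq,\Phi_tq')\leqslant Ce^{-c(T'-t)}\big(\eta+e^{-ct}\big)\qquad(0\leqslant t\leqslant T').
\]
In particular the orbits do stay close throughout. The integral over $[0,T']$ of any fixed positive power of the right-hand side tends to zero, which proves (b).
\end{proof}

\end{document}
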